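\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry,enumerate}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rup}{\overline{r}}
\newcommand{\rdown}{\underline{r}}
\newcommand{\pup}{\overline{p}}
\newcommand{\pdown}{\underline{p}}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\med}{median}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Existence and breakdown of communication under ambiguous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Agents with a common interest can communicate over a noisy channel if they know its statistics. We ask whether they still can if the noise is ambiguous and the receiver has maxmin preferences and updates prior by prior. Losses are strictly convex and increasing in Euclidean distance. If the state space has odd dimension, there is always an interim equilibrium in which every word has its own meaning. In every even dimension and for every vocabulary size, there are games with quadratic loss and arbitrarily little ambiguity in which all interim equilibria are babbling. The prior in these games depends on the channel. With two words errors can be arbitrarily rare, while for more words our construction uses frequent errors. For quadratic loss and full-support noise we also show that efficient interim equilibria exist. They approach the ex-ante optimum as ambiguity vanishes, uniformly over all games, if and only if the state is one-dimensional.
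\end{abstract}

\section{Introduction}
Two people who want the same thing should be able to talk, even over a bad line. If the statistics of the line are known, the code that minimizes their common expected loss is an equilibrium. This argument requires that the receiver still wishes to follow the code once a message has arrived. Under ambiguity, that need not be so.

\citet{Bauch} studies this tension in a common-interest game with finitely many words, where neither the probability of an error nor the distribution of erroneous messages is known. He shows that, under quadratic loss, a maxmin receiver reacts weakly less to a so-called regular word than planned. He also proves that an efficient, non-babbling equilibrium exists if the agents evaluate their plans ex ante. At the interim stage, where actions are actually taken, only babbling equilibria are shown to exist in general, and the existence of efficient interim equilibria is left open. It is thus not known whether dynamic inconsistency only dampens communication or can prevent it.

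We show that it can prevent it, and that the answer depends on the dimension $L$ of the Euclidean state space. If $L$ is odd, every game has an interim equilibrium in which all words are used and induce different actions (Theorem \ref{T:odd}). No regularity of words is needed.

If $L$ is even, then for every number of words there are games with quadratic loss and arbitrarily little ambiguity in which the receiver ignores the message in every interim equilibrium (Theorem \ref{T:even}). This holds although each channel that the agents deem possible would support communication if it were known. For two words, such a prior exists for every ambiguous full-support channel outside a knife-edge case. For more words we use skewed error distributions and high error probabilities. The priors have a rare, extreme group of states, but Example \ref{Ex} shows that breakdown also occurs with an almost uniform prior on a ball.

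Finally, we define efficient interim equilibria and prove their existence for quadratic loss and full-support noise. Suppose the odds of each error are known up to a factor $1+\eta$. For $L=1$, an efficient interim equilibrium retains at least the share $1-4\eta$ of the ex-ante value of communication, whatever the prior and the vocabulary. For $L\ge2$, no positive share is guaranteed for any $\eta>0$ (Theorem \ref{T:eff}).

The model combines the Voronoi languages of \citet{JMR} with the noisy talk of \citet{BBK}. In the tradition of \citet{CS}, communication fails because interests diverge. Here the agents share their loss, their prior and their set of channels. That the updating rule of \citet{Pires} can make maxmin preferences \citep{GS} dynamically inconsistent is well known, see \citet{ES}. \citet{KLQ}, \citet{BLL} and \citet{Li} find that ambiguity can benefit one or both sides of a conflict of interest. Our results point in the opposite direction.

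The idea that the parity of the dimension can govern existence is due to \citet{CN}, who study how a population sorts into two institutions. It is pursued by \citet{Gomberg} and \citet{GMO04} for two jurisdictions or parties, while \citet{GMO07} treat many parties on a line. Our proof of Theorem \ref{T:odd} is an index argument in that tradition, carried out for any number of words. The index equals, up to sign, the Euler characteristic of the configuration space of \citet{FN}. In even dimensions it vanishes, but this alone proves nothing: it also vanishes for a known channel, where non-babbling equilibria exist. The main work lies in showing that the slight freedom in the receiver's worst-case belief suffices to remove all of them.

Section \ref{S:model} sets up the model. Section \ref{S:eq} describes best replies and gives the existence result. Section \ref{S:di} treats breakdown and efficiency, and Section \ref{S:concl} concludes. All proofs are in the Appendix.

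\section{Model}\label{S:model}
The state space $T\subseteq\R^L$ is compact and convex with non-empty interior, and the prior $\mu_0$ has a positive density on $T$. The sender observes $t\in T$ and sends a word from $\W=\{1,\dots,n\}$, $n\ge2$. The receiver takes an action $s\in T$. Both incur the loss $c(t,s)=\ell(|t-s|)$, where $|\cdot|$ is the Euclidean norm and $\ell\colon\R_{\ge0}\to\R$ is strictly increasing and strictly convex. Let $\Lambda(s)=\int c(t,s)\dd\mu_0$. Its minimizer is the \emph{pooling action}, which we take as the origin.

A sent word $v$ is received as $w$ with probability
\[
(1-p)\mathbf 1_{v}(w)+p\,G(w).
\]
The agents only know that $p\in\mathcal P=[\pdown,\pup]\subseteq(0,1)$ and that $G$ lies in a non-empty compact set $\mathcal G\subseteq\Delta(\W)$. They minimize their worst-case expected loss. We call
\[
r_w(p,G)=\frac{p\,G(w)}{1-p}
\]
the \emph{error odds} of $w$. Their smallest and largest values on $\mathcal P\times\mathcal G$ are $\rdown_w$ and $\rup_w$, and we put $I_w=[\rdown_w,\rup_w]$ and $I=\prod_wI_w$. The noise has \emph{full support} if $\rdown_w>0$ for all $w$. Its \emph{degree of ambiguity} is then
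\[
\eta=\max_w\ \rup_w/\rdown_w-1 .
\]

A \emph{communication device} is a measurable map $x\colon T\to\Delta(\W)$. It sends $w$ with total probability $m_w=\int x_w\dd\mu_0$. Allowing the sender to mix strengthens our negative results. An \emph{interpretation} is a vector $\alpha=(\alpha_w)_w\in T^{\W}$. By strict convexity the receiver never wants to mix.

\section{Equilibrium Analysis}\label{S:eq}
\subsection{Best Replies}
The sender's choice only matters if no error occurs. Hence $x$ is a best reply to $\alpha$ if and only if it almost surely sends words that minimize $|t-\alpha_w|$.

A receiver who observes a word with $m_w>0$ and updates each channel separately evaluates the action $s$ by
\begin{equation}\label{eq:U}
U_w(s)=\max_{r\in I_w}\ \frac{\int x_w(t)\,c(t,s)\dd\mu_0+r\Lambda(s)}{m_w+r}.
\end{equation}
The fraction is monotone in $r$, so it does not matter whether all of $I_w$ is attained. As in \citet{Bauch}, a word with $m_w=0$ is answered with the pooling action.

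\begin{definition}
A profile $(x,\alpha)$ is an \emph{interim equilibrium} if $x$ is a best reply to $\alpha$, $\alpha_w$ minimizes $U_w$ whenever $m_w>0$, and $\alpha_w=0$ whenever $m_w=0$. It is \emph{babbling} if $\alpha_w=0$ for all $w$.
\end{definition}

Which odds the receiver fears depends on the sign of
\[
D_w(s)=\int x_w(t)\,\bigl(c(t,s)-\Lambda(s)\bigr)\dd\mu_0 .
\]

\begin{lem}\label{L:saddle}
Let $m_w>0$. Then $U_w$ has a unique minimizer. An action $\alpha_w$ is this minimizer if and only if there is an $r_w\in I_w$ such that $\alpha_w$ minimizes $\int x_w\,c(t,\cdot)\dd\mu_0+r_w\Lambda$ and
\begin{equation}\label{eq:sign}
r_w=\rup_w\ \text{ if }D_w(\alpha_w)<0,\qquad r_w=\rdown_w\ \text{ if }D_w(\alpha_w)>0 .
\end{equation}
\end{lem}

The case $r_w=\rup_w$ is Bauch's \emph{regular word}: the receiver fears that the message is a mistake. If the states that send $w$ are very dispersed, the receiver instead fears that it is genuine.

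\subsection{Existence of non-babbling Equilibria}
A fixed point theorem on $T^\W$ is of little help, since it may return a babbling equilibrium. We therefore work on the open set of interpretations with pairwise distinct entries. Equilibria cannot approach its boundary. Indeed, if the meanings of several words almost coincide, the outermost ones are pulled apart by their cells, while noise pulls all of them in one direction. This makes the fixed point index well defined and independent of the channel.

\begin{thm}\label{T:odd}
Let $L$ be odd. For every $n$, $\mu_0$, $\ell$, $\mathcal P$ and $\mathcal G$ as in Section \ref{S:model}, there is an interim equilibrium in which the $n$ actions are pairwise distinct and the sender uses a pure device with $n$ convex cells of positive probability.
\end{thm}

\section{Dynamic Inconsistency}\label{S:di}
\subsection{Quadratic Loss}
From now on $c(t,s)=|t-s|^2$, so that $\mu_0$ has mean zero. Write
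\[
V=\int|t|^2\dd\mu_0,\qquad M_w=\int x_w\,t\dd\mu_0,\qquad S_w=\int x_w\,(|t|^2-V)\dd\mu_0 .
\]
Then $D_w(s)=S_w-2s\cdot M_w$, and the minimization in Lemma \ref{L:saddle} reads
\begin{equation}\label{eq:foc}
M_w=(m_w+r_w)\,\alpha_w .
\end{equation}
So the receiver's best reply is $0$ if $M_w=0$, and otherwise it is
\begin{equation}\label{eq:med}
\frac{M_w}{|M_w|}\cdot\med\left\{\frac{|M_w|}{m_w+\rup_w},\ \frac{S_w}{2|M_w|},\ \frac{|M_w|}{m_w+\rdown_w}\right\}.
\end{equation}
Under full support, $(x,\alpha)$ is an interim equilibrium if and only if $x$ is a best reply and some $r\in I$ satisfies \eqref{eq:sign} and \eqref{eq:foc} for all $w$. Summing \eqref{eq:foc} gives
\begin{equation}\label{eq:sum}
\sum_w(m_w+r_w)\,\alpha_w=0 .
\end{equation}
In particular, an equilibrium is non-babbling if and only if $\alpha$ is not constant.

Define
\[
q_\alpha(t)=\max_w\,\bigl(2\alpha_w\cdot t-|\alpha_w|^2\bigr),\qquad
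\Gamma_r(\alpha)=\int q_\alpha\dd\mu_0-\sum_wr_w|\alpha_w|^2 .
\]
If the sender best replies, the expected loss under $(p,G)$ is $V-(1-p)\Gamma_{r(p,G)}(\alpha)$. Call $\alpha$ \emph{$r$-stationary} if \eqref{eq:foc} holds for all $w$ under some best reply of the sender. A maximizer of $\Gamma_r$ is $r$-stationary, because it remains optimal when the device is held fixed. The maximum is positive, as one sees by moving a single action slightly away from $0$. A known channel thus always admits a non-babbling equilibrium.

\subsection{Ambiguity can rule out all communication}
Under ambiguity the odds $r$ depend on the language, and the argument just given fails. So does its conclusion.

\begin{thm}\label{T:even}
Let $L$ be even and the loss quadratic. For each of the following channels there are a state space $T\subseteq\R^L$ and a prior with a smooth positive density such that every interim equilibrium is babbling.
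\begin{enumerate}[(a)]
\item $n=2$, the noise has full support, $\eta>0$, $\rdown_1\ne\rup_2$ and $\rdown_2\ne\rup_1$.
\item $n\ge2$ is arbitrary, $\mathcal G=\{G\}$ with $G(w)>\sum_{v<w}G(v)$ for all $w$, and
\[
\mathcal P=\Bigl\{p:\ \frac R{1+\eta}\le\frac p{1-p}\le R\Bigr\}.
\]
Here $\eta>0$ is any sufficiently small number given $G$, and $R$ is any sufficiently large number given $G$ and $\eta$.
\end{enumerate}
\end{thm}

Part (a) covers every binary symmetric channel whose crossover probability is only known to lie in a non-degenerate compact subinterval of $(0,\frac12)$. Part (b) applies, for instance, to $G(w)$ proportional to $2^w$. Together, Theorems \ref{T:odd} and \ref{T:even} show that \emph{for any given number of words, non-babbling interim equilibria exist in all games if and only if $L$ is odd}.

To see the mechanism, take two words and a normal prior in the plane. A language is then given by a separating line. For known odds, the equilibrium lines form a circle of rotated copies. Perturbing the prior makes best replies turn the line, but they cannot turn it in the same sense all the way round, since $\Gamma_r$ would have to increase along a closed path. Now add a very rare and very remote group of states. It hardly affects any mean, but the receiver applies the low odds to whichever word covers it and the high odds to the other word. When the line rotates past this group, the odds switch and the line shifts. The two halves of a rotation therefore run through different families of lines. We show that one perturbation of the prior can turn all of these lines in the same sense, so that no language is at rest.

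\subsection{Efficient Interim Equilibria}
Before the game, both agents rank equilibria by their ex-ante worst-case loss. When the sender best replies, an error never helps, so the worst error probability is $\pup$. The gain over babbling is
\begin{equation}\label{eq:val}
\Val(\alpha)=(1-\pup)\min_{G\in\mathcal G}\Gamma_{r(\pup,G)}(\alpha).
\end{equation}
The efficient ex-ante equilibrium attains $\Val^*=\max_\alpha\Val(\alpha)\ge(1-\pup)\max\Gamma_{\rup}>0$.

\begin{definition}
An interim equilibrium is \emph{efficient} if it maximizes $\Val$ among all interim equilibria. Its \emph{share} is $\Val(\alpha)/\Val^*\in[0,1]$.
\end{definition}

This is the language the agents would agree on if they foresaw the receiver's change of mind.

\begin{thm}\label{T:eff}
Let the loss be quadratic and let the noise have full support. Then an efficient interim equilibrium exists, possibly with a mixed device.
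\begin{enumerate}[(a)]
\item If $L=1$, its share is at least $1-4\eta$, for every prior and every $n$.
\item For all $L\ge2$, $n\ge2$ and $\varepsilon>0$ there is such a game with $\eta<\varepsilon$ in which its share is less than $\varepsilon$.
\end{enumerate}
\end{thm}

On the line, shifting a cell upwards preserves the receiver's wish to raise the action, even if the worst-case odds switch on the way. An equilibrium can therefore be reached by moving all actions in one direction, and little value is lost in doing so.

\subsection{Example}
\citet{Bauch} computes a non-babbling interim equilibrium for two words, a uniform prior on an interval, a known error probability and an entirely unknown error distribution. We keep this channel and replace the interval by a ball.

\begin{example}\label{Ex}
Let $L$ be even, $T$ the unit ball, $n=2$, $\mathcal P=\{p\}$ and $\mathcal G=\Delta(\W)$. Consider a density proportional to
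\[
f(t)=1+\delta\bigl(\chi_1(|t|)\,t_1+\chi_2(|t|)\,t_L\bigr)+2\delta^2\sum_{i=1}^{L-1}t_it_{i+1}.
\]
There are even polynomials $\chi_1,\chi_2$, depending only on $L$, such that every interim equilibrium is babbling whenever $\delta>0$ is small enough and $p/(1-p)\ge\delta^{-2}$. A non-babbling equilibrium would have to split the ball along an approximate real eigenvector of a matrix that has none. Breakdown thus does not require extreme states.
\end{example}

\section{Conclusion \& Discussion}\label{S:concl}
A common interest does not guarantee communication when noise is ambiguous. With quadratic loss and a one-dimensional state, a little ambiguity costs little. In higher odd dimensions a full vocabulary survives, but all equilibria may be almost worthless. In even dimensions communication may be impossible.

Our negative results choose the prior after the channel. They do not say that vanishing ambiguity is harmful for a fixed prior. For three or more words we do not know whether breakdown can occur when errors are rare or uniformly distributed. Channels without the additively separable form also remain to be studied.

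\appendix
\setcounter{lem}{0}
\renewcommand{\thelem}{A\arabic{lem}}
\section{Proofs and Calculations}

\subsection{Best replies and odd dimensions}
\begin{proof}[Proof of Lemma \ref{L:saddle}]
With $\kappa=r/(m_w+r)$, the fraction in \eqref{eq:U} equals
\[
\frac{1-\kappa}{m_w}\int x_w\,c(t,s)\dd\mu_0+\kappa\Lambda(s).
\]
This is continuous, strictly convex in $s$, and affine in $\kappa$ with slope $-D_w(s)/m_w$. Hence $U_w$ has a unique minimizer. By the minimax theorem, $s$ is that minimizer if and only if it is part of a saddle point $(s,\kappa)$. The two conditions of the lemma are the two saddle point conditions.
\end{proof}

Let $\varphi(t,s)=\ell'(|t-s|)(t-s)/|t-s|$, where $\ell'$ is the right derivative. It is bounded and a positive multiple of $t-s$. As $\ell'$ has at most countably many jumps, for each $s$ and almost all $t$ the map $\varphi(t,\cdot)$ is continuous at $s$ and equals $-\nabla_sc(t,s)$ there. We may thus differentiate and take limits under the integral. Projecting onto $T$ does not increase the distance to any state, so a minimizer of an expected loss over $T$ is a zero of its gradient.

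Let $\Omega$ be the set of $\alpha\in(\operatorname{int}T)^\W$ with pairwise distinct entries. For $\alpha\in\Omega$, the Voronoi cells $C_w(\alpha)$ have positive mass and overlap in null sets. Put
\[
Z_w(\alpha)=\int_{C_w(\alpha)}\varphi(t,\alpha_w)\dd\mu_0,\quad
P(s)=\int\varphi(t,s)\dd\mu_0,\quad
K_w(\alpha)=\sum_{v\ne w}\frac{\alpha_w-\alpha_v}{|\alpha_w-\alpha_v|}.
\]
If $s\in\partial T$ has outer unit normal $\nu$, then $P(s)\cdot\nu<0$. In particular $0\in\operatorname{int}T$.

\begin{lem}\label{L:bdry}
Let $\alpha^k\in\Omega$ converge to $\alpha^*\notin\Omega$, with $Z_w(\alpha^k)\to Z_w^*$ and $K_w(\alpha^k)\to K_w^*$. Then one of the following holds.
\begin{enumerate}[(i)]
\item Some $\alpha_w^*$ lies in $\partial T$ and has an outer unit normal $\nu$ with $Z_w^*\cdot\nu<0$.
\item There are a unit vector $u$ and disjoint sets of words $A^+,A^-$, all with the same limit action $s$, such that $Z^*_w\cdot u\ge0$ on $A^+$ and $Z_w^*\cdot u\le0$ on $A^-$, strictly for at least one word in each set. Moreover, the average of $K_w^*\cdot u$ is larger on $A^+$ than on $A^-$.
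\end{enumerate}
\end{lem}

\begin{proof}
For a limit action $s$ let $A=\{w:\alpha_w^*=s\}$. The sum $\sum_{w\in A}Z_w^*$ is the integral of $\varphi(\cdot,s)$ over the Voronoi cell of $s$ among the distinct limit actions. That cell has positive mass. If $s\in\partial T$, this gives (i).

Otherwise all limit actions are interior, and we can choose $s$ with $\#A\ge2$. Let $d_k$ be the diameter of $\{\alpha^k_w:w\in A\}$ and fix $w_0\in A$. Along a subsequence, $(\alpha_w^k-\alpha^k_{w_0})/d_k\to y_w$ for $w\in A$. The points $y_w$ have diameter $1$. Choose two of them, $y^+$ and $y^-$, at distance $1$, and put $u=y^+-y^-$ and $A^\pm=\{w\in A:y_w=y^\pm\}$. Since $|y_v-y^-|\le1$,
\begin{equation}\label{eq:vertex}
(y^+-y_v)\cdot u>0\qquad\text{for }v\in A\setminus A^+ .
\end{equation}
For $v,w\in A$ we have
\[
\frac{|t-\alpha_v^k|^2-|t-\alpha_w^k|^2}{2d_k}\longrightarrow(y_w-y_v)\cdot(t-s).
\]
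A state with $u\cdot(t-s)<0$ thus eventually lies in no cell of $A^+$, so $Z_w^*\cdot u\ge0$ on $A^+$. By \eqref{eq:vertex}, every state close to $s$ with $t-s$ in a small open cone around $u$ eventually lies in the union of these cells. Hence $\sum_{w\in A^+}Z_w^*\cdot u>0$. The argument for $A^-$ is symmetric.

Words outside $A$ contribute the same vector to every $K_w^*$ with $w\in A$. In the average over $A^+$, the terms from within $A^+$ cancel, and those from $A\setminus A^+$ have a positive $u$-component by \eqref{eq:vertex}. For $A^-$ the corresponding component is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:odd}]
We use the Brouwer degree of a continuous vector field on $\Omega$ with a compact zero set. It is invariant under homotopies whose zeros stay in a compact subset of $\Omega$, it equals the sum of the signs of the Jacobian determinants if all zeros are regular, and it vanishes if there is no zero \citep[Chapter 1]{Deimling}.

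For $\lambda\in[0,1]$ let $B_w^\lambda(\alpha)$ be the best reply to the cell $C_w(\alpha)$ when $I_w$ is replaced by $(1-\lambda)I_w+\lambda$. By the maximum theorem it is continuous in $(\lambda,\alpha)$. A zero of $B^0(\alpha)-\alpha$ in $\Omega$, together with the device that sends the first nearest word, is an equilibrium as claimed. We compute the degree of this field.

\emph{Step 1: removing ambiguity.} By Lemma \ref{L:saddle}, a zero of $B^\lambda(\alpha)-\alpha$ satisfies $Z_w(\alpha)+r_wP(\alpha_w)=0$ for some uniformly bounded $r_w\ge0$. Suppose that a sequence of such zeros converges to a point outside $\Omega$. Pass to a subsequence along which $r$, $Z$ and $K$ converge, and apply Lemma \ref{L:bdry}. In case (i), $Z_w^*+r_wP(\alpha_w^*)$ has a negative $\nu$-component. In case (ii), $r_wP(s)\cdot u$ is negative for one word and positive for another. Both are impossible, so the degree does not depend on $\lambda$.

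\emph{Step 2: passing to a gradient.} Let $F_w(\alpha)=Z_w(\alpha)+P(\alpha_w)$. This is the negative gradient at $\alpha_w$ of a convex function whose unique minimizer is $B_w^1(\alpha)$. So $F_w$ and $B_w^1-\alpha_w$ either both vanish or have a positive inner product. All convex combinations of the two fields have the same zeros, and the degrees agree.

\emph{Step 3: passing to a model field.} Write $\R^L=\R\times\mathbb C^{(L-1)/2}$ and let $Q(\xi,\zeta)=(0,i\zeta)$. Define
\[
H_w(\alpha)=-\alpha_w+\varepsilon K_w(\alpha)+\varepsilon Q\alpha_w
\]
for a small $\varepsilon>0$, and consider limits of $\lambda F+(1-\lambda)H$ along sequences as in Lemma \ref{L:bdry}, with convergent $\lambda$. In case (i), the $\nu$-component of the entry $w$ is negative, because $\alpha_w^*\cdot\nu\ge\operatorname{dist}(0,\partial T)$ and $\varepsilon$ is small. In case (ii), the terms $P(s)$, $s$ and $Qs$ are common to $A^+$ and $A^-$, so the average $u$-component is strictly larger on $A^+$ than on $A^-$. The limit is thus never zero, and $F$ and $H$ have the same degree.

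\emph{Step 4: counting.} As $Q$ is skew-symmetric, $\sum_wH_w\cdot Q\alpha_w=\varepsilon\sum_w|Q\alpha_w|^2$. A zero of $H$ therefore has the form $\alpha_w=(\xi_w,0)$ with
\[
\xi_w=\varepsilon\bigl(\#\{v:\xi_v<\xi_w\}-\#\{v:\xi_v>\xi_w\}\bigr).
\]
For small $\varepsilon$ this gives exactly one zero in $\Omega$ for each ordering of the words. The Jacobian there is block diagonal. It is $-\mathrm{Id}_n$ in the real coordinates. In each complex coordinate it is $Y+i\varepsilon\,\mathrm{Id}_n$ for a real symmetric matrix $Y$, which has real determinant $|\det(Y+i\varepsilon\,\mathrm{Id}_n)|^2>0$. Hence the degree is $(-1)^nn!\neq0$.
\end{proof}

\subsection{Even dimensions}
The loss is now quadratic and the noise has full support. We reduce Theorem \ref{T:even} to a condition in the plane (Lemma \ref{L:real}), give a criterion for that condition (Lemma \ref{L:sep}), and then verify the criterion.

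Let $\gamma$ denote the standard normal distribution on $\R^2$ and its density. Write $L=2d$ and $z=(z^1,\dots,z^d)$ with blocks $z^j\in\R^2$, and let $\gamma_L=\gamma^{\otimes d}$. We say that a device \emph{follows} $(y,\beta)\in(\R^L)^\W\times\R^\W$ if it almost surely sends words maximizing $y_w\cdot z-\beta_w$.

\begin{lem}\label{L:lim}
Let $x^k$ follow $(y^k,\beta^k)\to(y,\beta)$, and let $\nu_k$ be measures with $\int(1+|z|)\dd|\nu_k-\gamma_L|\to0$. Along a subsequence, $x^k$ converges weak$^*$ in $L^\infty(\gamma_L)$ to a device $x$ that follows $(y,\beta)$, and $\int x_w^k\,(1,z)\dd\nu_k\to\int x_w\,(1,z)\dd\gamma_L$. If $y_w^j$ is not constant in $w$, then $\int x_wz^j\dd\gamma_L\ne0$ for some $w$.
\end{lem}

\begin{proof}
Weak$^*$ compactness gives the limit and the convergence of the moments. The shortfall of $y^k_w\cdot z-\beta^k_w$ from the maximum converges in $L^1(\gamma_L)$ and has integral zero against $x_w^k$. So $x$ follows $(y,\beta)$.

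Let $y(z)=\sum_wx_w(z)y_w$, and let $\tilde z$ be $z$ with block $j$ negated. Adding the optimality conditions at $z$ and $\tilde z$ gives $(y^j(z)-y^j(\tilde z))\cdot z^j\ge0$. The inequality is strict if the other blocks are bounded and $z^j$ lies far out in a cone of directions along which the $y_w^j$ differ. By the symmetry of $\gamma_L$, it follows that $\sum_wy_w^j\cdot\int x_wz^j\dd\gamma_L>0$.
\end{proof}

Let $e=(1,0)$. We call $r\in I$ \emph{adapted} to $a\in(\R^2)^\W$ if either $e\cdot a_w$ is constant in $w$, or both of the following hold:
\begin{itemize}
\item $r_w=\rup_w$ for every $w$ with $a_w\ne0$ and $e\cdot a_w<\max_ve\cdot a_v$;
\item $r_w=\rdown_w$ for some $w$ with $e\cdot a_w=\max_ve\cdot a_v$.
\end{itemize}
This is a closed condition on $(a,r)$. Let $\mathcal E$ be the set of non-constant $a$ that are $r$-stationary under the prior $\gamma$ for some adapted $r$.

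Let $J$ be the rotation by a right angle and $\partial=Jt\cdot\nabla$ the angular derivative. A \emph{perturbation} is a function $g\in C_c^\infty(\R^2)$ with $\int t\,g(t)\dd t=0$. If $a(t)$ denotes the entry of $a$ nearest to $t$, then $\nabla q_a=2a(t)$ almost everywhere. The \emph{torque} of $g$ is
\[
\tau_g(a)=\int a(t)\cdot Jt\ g(t)\dd t=-\frac12\int q_a\,\partial g\dd t .
\]
It is linear in $g$ and continuous in $a$.

\begin{lem}\label{L:real}
If some perturbation has $\tau_g>0$ on $\mathcal E$, then the conclusion of Theorem \ref{T:even} holds for every even $L$.
\end{lem}

\begin{proof}
\emph{The priors.} Let $\mathbf e=(e,\dots,e)\in\R^L$, and let $\omega$ be a smooth even probability density supported in the unit ball. On the product of discs $\{|z^j|\le2k^3\text{ for all }j\}$, let $\nu_k$ have a density proportional to
\begin{equation}\label{eq:prior}
\gamma_L(z)\Bigl(1+\frac1k\sum_{j=1}^d\frac{g(z^j)}{\gamma(z^j)}\Bigr)+k^{-5}\omega(z-k^3\mathbf e)+k^{-2}\omega(z+\mathbf e).
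\end{equation}
For large $k$ this density is smooth and positive, and $\nu_k$ has mean zero. The sequence satisfies the assumption of Lemma \ref{L:lim}. Call the support of $\omega(\cdot-k^3\mathbf e)$ the \emph{remote states}. The $k$-th prior is the law of
\[
t=(\sigma_1z^1,\dots,\sigma_dz^d),\qquad\sigma_j=k^{1-j},\quad z\sim\nu_k .
\]
Its variance $V_k$ tends to infinity, while the contribution of the non-remote states to $V_k$ stays bounded.

Suppose that infinitely many of these games have a non-babbling equilibrium $(x^k,\alpha^k)$, with odds $r^k$. We pass to subsequences without mention.

\emph{Only one block matters.} Let $b_w^k$ be $\alpha_w^k$ with block $j$ divided by $\sigma_j$. By \eqref{eq:foc},
\begin{equation}\label{eq:focz}
\int x_w^k\,z\dd\nu_k=(m_w^k+r_w^k)\,b_w^k ,
\end{equation}
so the $b^k$ are bounded. The sender follows $(y^k,\beta^k)$, where
\[
y_w^{k,j}=\frac{\sigma_j^2}{s_k}\,(b_w^{k,j}-b_1^{k,j}),\qquad\beta_w^k=\tfrac12\,y_w^k\cdot(b_w^k+b_1^k),
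\]
and $s_k>0$ is chosen such that $\max_w|y_w^k|=1$. Extend $x^k$ to $\R^L$ so that it still follows $(y^k,\beta^k)$. We may assume that $(x^k,y^k,\beta^k,b^k,m^k,r^k)$ converges to $(x,y,\beta,b,m,r)$.

As $y_1=0$ and $y\ne0$, some block $y^j$ is not constant. By Lemma \ref{L:lim} and \eqref{eq:focz}, $a:=b^j$ is not zero. It satisfies \eqref{eq:sum} and hence is not constant. So $\sigma_j^2/s_k$ has a limit $\lambda\in(0,\infty)$. This can be true for only one $j$, and therefore all other blocks of $y$ vanish. Up to a term that does not depend on $w$,
\[
y_w\cdot z-\beta_w=\tfrac\lambda2\bigl(2a_w\cdot z^j-|a_w|^2\bigr).
\]
Averaging $x$ over the other blocks shows that $a$ is $r$-stationary under $\gamma$.

\emph{The odds are adapted.} Assume that $e\cdot a_w$ is not constant. Uniformly on the remote states, $k^{-3}(y_w^k\cdot z-\beta_w^k)\to\lambda\,e\cdot(a_w-a_1)$. For large $k$, only words maximizing $e\cdot a_w$ are sent there. Consider
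\[
D_w^k=\int x_w^k\,|t|^2\dd\nu_k-m_w^kV_k-2\alpha_w^k\cdot M_w^k .
\]
If $e\cdot a_w$ is not maximal, $D_w^k$ is bounded above. If in addition $a_w\ne0$, then $m_w>0$ and $D_w^k\to-\infty$, so $r_w=\rup_w$ by \eqref{eq:sign}. By \eqref{eq:sum}, a minimizer of $e\cdot a_w$ is such a word. But $\sum_wD_w^k=-2\sum_w\alpha_w^k\cdot M_w^k$ is bounded. Hence $D_v^k\to+\infty$ for some $v$. This word maximizes $e\cdot a_v$ and has $r_v=\rdown_v$. Thus $a\in\mathcal E$.

\emph{The torque vanishes.} By \eqref{eq:focz},
\[
\int\sum_wx_w^k(z)\ b_w^{k,j}\cdot Jz^j\dd\nu_k=0 .
\]
Up to the factor $2\sigma_j^2$, the integrand is the derivative of the Lipschitz function $z\mapsto q_{\alpha^k}(t(z))$ along rotations of block $j$. It integrates to zero against every term of \eqref{eq:prior} that is invariant under these rotations. The two terms with $\omega$ contribute $O(k^{-2})$. Only the term with $g(z^j)$ remains. Multiplying by $k$ and taking the weak$^*$ limit yields $\tau_g(a)=0$, a contradiction.
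\end{proof}

If the entries of a non-constant $a$ lie on a line with unit direction $u$, its cells are separated by lines $\{u\cdot t=h\}$. We call these numbers $h$ the \emph{thresholds} of $a$ in direction $u$. The next proof uses a duality between positive functions and invariant measures, in the spirit of \citet{Sullivan}.

\begin{lem}\label{L:sep}
Let $\mathcal K$ be a compact set of non-constant $a\in(\R^2)^\W$, each with collinear entries. Suppose there is a Borel set $\mathcal H\subseteq\R$ with the following property: whenever $a\in\mathcal K$ has a direction $u$ with $u\cdot e>0$, some threshold in direction $u$ lies in $\mathcal H$ and none lies in $-\mathcal H$. Then some perturbation has $\tau_g>0$ on $\mathcal K$.
\end{lem}

\begin{proof}
Otherwise the subspace $\{\tau_g\}$ of $C(\mathcal K)$ misses the open cone of positive functions. By the Hahn--Banach and Riesz theorems there is a probability measure $\rho$ on $\mathcal K$ with $\int\tau_g\dd\rho=0$ for all $g$.

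For $a\in\mathcal K$, define a measure $\nu_a$ on $S^1\times\R$ as follows. For each threshold $h$, it puts half the distance between the two adjacent actions on each of $(u,h)$ and $(-u,-h)$. The map $a\mapsto\nu_a$ is weakly continuous, and $q_a(t)$ differs from $\int|u\cdot t-h|\dd\nu_a$ by an affine function. Put
\[
\nu=\int\nu_a\dd\rho(a),\qquad F(t)=\int|u\cdot t-h|\dd\nu(u,h).
\]
Affine functions integrate to zero against $\partial g$, so $\int F\,\partial g=0$ for every perturbation. The distribution $\partial F$ is therefore a linear function. Since $\partial$ commutes with the Laplacian, $\partial\Delta F=0$. For a Schwartz function $\psi$ we have $\langle\Delta F,\psi\rangle=2\int\mathcal R\psi\dd\nu$, where $\mathcal R\psi(u,h)$ is the integral of $\psi$ over the line $\{u\cdot t=h\}$. Hence $\int\mathcal R(\partial\psi)\dd\nu=0$.

Write $u=(\cos\theta,\sin\theta)$. For an integer $j\ne0$ and $\chi\in C_c^\infty(0,\infty)$, let $\psi$ have the Fourier transform $\hat\psi(su)=\chi(s)\exp(ij\theta)$, $s>0$. Then $\partial\psi=ij\psi$. The Fourier slice formula \citep{Helgason} states that $\mathcal R\psi(u,h)=\frac1{2\pi}\int_\R\hat\psi(su)\exp(ish)\dd s$. As $\nu$ is invariant under $(u,h)\mapsto(-u,-h)$, we obtain
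\[
\int_0^\infty\chi(s)\int\exp(ij\theta+ish)\dd\nu\dd s=0 .
\]
The inner integral thus vanishes for all $s>0$. It is analytic in $s$ because $\nu$ has compact support, so it vanishes for all real $s$. Since this holds for every $j\ne0$, the measure $\nu$ is the product of the uniform distribution on $S^1$ and a measure on $\R$.

In particular $\nu(u\cdot e=0)=0$, so $\rho$-almost every $a$ has a direction with $u\cdot e>0$. The assumption now gives
\[
\nu(u\cdot e>0,\,h\in\mathcal H)>0,\qquad
\nu(u\cdot e<0,\,h\in\mathcal H)=\nu(u\cdot e>0,\,h\in-\mathcal H)=0 .
\]
This contradicts the product form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:even}(a)]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi_r(h)=\phi(h)/(1-\Phi(h)+r)$. Let $a$ be non-constant and $r$-stationary under $\gamma$, with word $1$ sent on $\{u\cdot t>h\}$. Then $a=(\xi u,-\zeta u)$, where $\xi=\psi_{r_1}(h)$, $\zeta=\psi_{r_2}(-h)$ and
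\begin{equation}\label{eq:h}
2h-\psi_{r_1}(h)+\psi_{r_2}(-h)=0 .
\end{equation}
The left side tends to $\pm\infty$ as $h\to\pm\infty$. At any solution,
\[
0<\tfrac12(\xi+\zeta)=\xi-h=\zeta+h\le\psi_0(|h|)-|h|\le\psi_0(0)=\sqrt{2/\pi}<1,
\]
because the normal distribution has a decreasing mean residual life. Using $\psi_r'=\psi_r(\psi_r-h)$, the derivative of the left side at a solution is $2-\frac12(\xi+\zeta)^2>0$. So \eqref{eq:h} has a unique solution $h(r_1,r_2)$. It is continuous, strictly decreasing in $r_1$ and strictly increasing in $r_2$, and $h(r_1,r_2)=-h(r_2,r_1)$.

Adaptedness means that $r=(\rdown_1,\rup_2)$ if $u\cdot e>0$ and $r=(\rup_1,\rdown_2)$ if $u\cdot e<0$. Thus $\mathcal E$ is a continuous image of a compact set of pairs $(u,r)$. In a direction with positive $e$-component, its only thresholds are $h_1=h(\rdown_1,\rup_2)$ and $h_2=h(\rdown_2,\rup_1)$. Both are non-zero, since $\rdown_1\ne\rup_2$ and $\rdown_2\ne\rup_1$. As $\eta>0$,
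\[
h_1+h_2=h(\rdown_1,\rup_2)-h(\rup_1,\rdown_2)>0 .
\]
So $\mathcal H=\{h_1,h_2\}$ is disjoint from $-\mathcal H$, and Lemmas \ref{L:sep} and \ref{L:real} apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:even}(b)]
Put $c_0=(2\pi)^{-1/2}$. Let $\mathcal H_0$ be the finite symmetric set of all numbers
\[
\pm\frac{c_0}{2G(A)}\quad\text{and}\quad\frac{c_0}{2G(A)}-\frac{c_0}{2G(A')},\qquad\emptyset\ne A,A'\subseteq\W,
\]
and let $\varepsilon$ be half its smallest gap. Fix any $\eta>0$ such that
\begin{equation}\label{eq:eta}
\frac{c_0\,\eta}{2G(1)}<\varepsilon\qquad\text{and}\qquad\frac{G(w)}{1+\eta}>\sum_{v<w}G(v)\quad\text{for all }w .
\end{equation}
The rescaled odds $\rho_w=r_w/R$ lie in $[G(w)/(1+\eta),G(w)]$. Write $\rho(A)=\sum_{w\in A}\rho_w$. Let $\mathcal K$ consist of all $b$ of the form
\[
b_w=\frac{c_0\,u}{\rho(A^+)}\ \text{ on }A^+,\qquad b_w=-\frac{c_0\,u}{\rho(A^-)}\ \text{ on }A^-,\qquad b_w=0\ \text{ otherwise},
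\]
where $u\in S^1$, the sets $A^\pm$ are disjoint and non-empty, and $\rho$ is adapted to $b$ with respect to the rescaled intervals. This set is compact.

\emph{Positive torque on $\mathcal K$.} If $u\cdot e>0$, adaptedness gives $\rho(A^-)=G(A^-)$ and $G(A^+)/(1+\eta)\le\rho(A^+)<G(A^+)$. By \eqref{eq:eta}, the threshold bounding the cell of $A^+$ lies in $\mathcal H=\mathcal H_0+(0,\varepsilon)$. A second threshold, if there is one, lies in $\mathcal H_0$. Neither lies in $-\mathcal H=\mathcal H_0+(-\varepsilon,0)$. Lemma \ref{L:sep} yields a perturbation $g$ with $\tau_g>0$ on $\mathcal K$.

\emph{Limits for large $R$.} Write $\mathcal E_R$ for the set $\mathcal E$ at noise level $R$. Take $R\to\infty$ and $a^R\in\mathcal E_R$, and put $b^R=Ra^R$. We claim that a subsequence of $b^R$ converges to a point of $\mathcal K$. Stationarity reads
\[
\int x_w^R\,t\dd\gamma=(m_w^R/R+\rho_w^R)\,b_w^R ,
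\]
so the $b^R$ are bounded and $a^R\to0$. The sender follows $y_w^R=(b_w^R-b_1^R)/\max_v|b_v^R-b_1^R|$ and $\beta_w^R=\frac12y_w^R\cdot(a_w^R+a_1^R)\to0$. By Lemma \ref{L:lim}, a limit satisfies $\rho_wb_w=\int x_w\,t\dd\gamma$ and $b\neq0$. As $\sum_w\rho_wb_w=0$, the vector $b$ is not constant. It follows that $x$ sends words maximizing $b_w\cdot t$. Moreover, $\rho$ is adapted to $b$.

If $b_w$ is not a vertex of the convex hull of $b$, then $w$ is almost never sent and $b_w=0$. Let $A_i$ be the set of words at the $i$-th vertex. Together they are sent on a sector with half-angle $\vartheta_i$ and unit bisector $u_i$, where $\sum_i\vartheta_i=\pi$. Integrating $t$ over this sector shows that the vertex is
\[
c_0\sin(\vartheta_i)\,u_i/\rho(A_i).
\]
Suppose there are at least three vertices, so that $0<\vartheta_i<\pi/2$. On both unit vectors bounding sector $i$, the function $\max_wb_w\cdot t$ equals $c_0\sin(2\vartheta_i)/(2\rho(A_i))$. Adjacent sectors share such a vector, so this positive number does not depend on $i$. Since the angles $2\vartheta_i$ sum to $2\pi$,
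\[
\sin2\vartheta_i=\Bigl|\sin\sum_{j\ne i}2\vartheta_j\Bigr|\le\sum_{j\ne i}\sin2\vartheta_j ,
\qquad\text{and so}\qquad\rho(A_i)\le\sum_{j\ne i}\rho(A_j).
\]
For the set $A_i$ that contains the largest word of $\bigcup_jA_j$, this contradicts \eqref{eq:eta}. Hence there are two vertices, the sectors are half-planes, and $b\in\mathcal K$.

By the claim and continuity, $\tau_g(Ra)>0$ for all $a\in\mathcal E_R$ once $R$ is large. The perturbation $t\mapsto g(Rt)$ has torque $R^{-4}\tau_g(Ra)$ at $a$. Lemma \ref{L:real} completes the proof.
\end{proof}

\subsection{Efficiency}
\begin{proof}[Proof of Theorem \ref{T:eff}: existence and part (b)]
Take a sequence of interim equilibria $(x^k,\alpha^k)$ with odds $r^k$. Along a subsequence, $\alpha^k$ and $r^k$ converge and $x^k$ converges weak$^*$ in $L^\infty(\mu_0)$. As in Lemma \ref{L:lim}, the limit device is a best reply. The moments $m_w,M_w,S_w$ converge, and \eqref{eq:sign} and \eqref{eq:foc} are closed conditions. So the limit is an interim equilibrium. The set of equilibrium interpretations is thus compact. It contains $0$, and the continuous function $\Val$ attains its maximum on it.

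For even $L$, part (b) follows from Theorem \ref{T:even}(b). For odd $L\ge3$, take such a game in dimension $L-1$ with $\eta<\varepsilon$, and add an independent coordinate that is uniform on $[-1/k,1/k]$. This does not lower $\Val^*$. Take an efficient interim equilibrium for each $k$ and average its device over the new coordinate. By the argument above, every limit point is an interim equilibrium of the game in dimension $L-1$. Hence $\alpha^k\to0$, and the share tends to zero.
\end{proof}

For part (a), let $L=1$. Fix a word, drop its index, and let $B(C)$ be the receiver's best reply when it is sent on the interval $C\subseteq T$.

\begin{lem}\label{L:mono}
Let $C=[h_-,h_+]$ and $C'=[h_-',h_+']$ with $h_-\le h'_-\le s\le h_+\le h_+'$. If $B(C)\ge s$, then $B(C')\ge s$.
\end{lem}

\begin{proof}
For every $r$, the quantity $F_r(C)=\int_C(t-s)\dd\mu_0-rs$ satisfies $F_r(C')\ge F_r(C)$. This settles the case $s=0$, as $B$ has the sign of $M$.

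Let $s>0$. Put $\psi(t)=(t-s)^2-\Lambda(s)$ and $D(C)=\int_C\psi\dd\mu_0=S-2sM$. By \eqref{eq:med},
\[
B(C)\ge s\iff F_{\rup}(C)\ge0\quad\text{or}\quad\bigl(F_{\rdown}(C)\ge0\text{ and }D(C)\ge0\bigr),
\]
and likewise with all inequalities strict. Suppose that $F_{\rdown}(C)\ge0$ and $D(C)\ge0$. We show that $D(C')\ge D(C)$.

We have $M>0$ and hence $0<m<1$. The function $(t-h_-)(t-h_+)$ is non-positive on $C$ and non-negative elsewhere, so its covariance with $\mathbf 1_C$ is non-positive. This says that $S\le(h_-+h_+)M$. Together with $S\ge2sM$ we get $h_+-s\ge s-h_-$. So $h_+$ maximizes $\psi$ on $C$, and $\psi(h_+)\ge0$. If $\psi(h_-)>0$, then $\psi>0$ off $C$, and $\int\psi\dd\mu_0=0$ would give $D(C)<0$. Therefore $\psi\le0$ on $[h_-,s]$ and $\psi\ge0$ above $h_+$. This proves $D(C')\ge D(C)$.

For $s>0$ we have thus shown the lemma and also its version with strict inequalities. Reflecting the line and taking the contrapositive of the strict version gives the case $s<0$.
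\end{proof}

\begin{proof}[Proof of Theorem \ref{T:eff}(a)]
We may assume $\eta<1$. If $\alpha$ is $r$-stationary with $r\in I$, then $\Gamma_r(\alpha)=\sum_w(m_w+r_w)\alpha_w^2$. As $|r'_w-r_w|\le\eta r_w$ for $r'\in I$,
\begin{equation}\label{eq:comp}
|\Gamma_{r'}(\alpha)-\Gamma_r(\alpha)|\le\eta\,\Gamma_r(\alpha)\qquad\text{for all }r'\in I .
\end{equation}
Let $\Gamma^\uparrow(\alpha)$ be $\Gamma_r(\alpha)$ with $r_w=\rdown_w$ if $\alpha_w>0$ and $r_w=\rup_w$ otherwise. Define $\Gamma^\downarrow$ with the opposite choice. With the device held fixed, both are sums of strictly concave functions of the single actions. These are maximized at
\[
\max_{r\in I_w}\frac{M_w}{m_w+r}\qquad\text{and}\qquad\min_{r\in I_w}\frac{M_w}{m_w+r},
\]
respectively, and the receiver's best reply lies between these two points.

Let $\alpha^\downarrow$ maximize $\Gamma^\downarrow$ on $T^\W$, and relabel the words so that it is non-decreasing. For non-decreasing $\alpha$, let $C_w(\alpha)$ be the consecutive, possibly degenerate, intervals of $T$ separated by the midpoints $\frac12(\alpha_w+\alpha_{w+1})$. They form a best reply of the sender, and $\alpha_w\in C_w(\alpha)$. The receiver's best reply $B_w(\alpha)$ to $C_w(\alpha)$ is continuous in $\alpha$ because $\rdown_w>0$. By the previous paragraph, $\alpha^\downarrow$ is stationary for the odds used in $\Gamma^\downarrow(\alpha^\downarrow)$, and $B(\alpha^\downarrow)\ge\alpha^\downarrow$.

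Following the idea of \citet{Tarski}, choose $\alpha$ to maximize $\sum_w\alpha_w$ on the non-empty compact set
\[
\mathcal S=\bigl\{\alpha\in T^\W\text{ non-decreasing}:\ B(\alpha)\ge\alpha,\ \ \Gamma^\uparrow(\alpha)\ge\Gamma^\uparrow(\alpha^\downarrow)\bigr\}.
\]
We claim that $B(\alpha)=\alpha$. If not, let $w$ be the largest word with $B_w(\alpha)>\alpha_w=:s$. Suppose that $w<n$ and $\alpha_{w+1}=s$. Then $C_w$ lies weakly below $s$, so $B_w>s$ forces $s<0$ by \eqref{eq:foc}. The last word $v$ with $\alpha_v=s$ has its cell weakly above $s$, so $B_v>s$. This contradicts the choice of $w$.

We can therefore raise $\alpha_w$ slightly without changing the order. The inequality $B_w\ge\alpha_w$ survives by continuity, and those for the other words survive by Lemma \ref{L:mono}. The function $\Gamma^\uparrow$ increases with the cells held fixed, and adjusting the cells cannot lower it. So we remain in $\mathcal S$, contradicting maximality.

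Thus $\alpha$ belongs to an interim equilibrium, with some odds $r$. Fix $G\in\mathcal G$, and let $\alpha^0$ maximize $\Gamma_{r^0}$ for $r^0=r(\pup,G)$. Applying \eqref{eq:comp} to $\alpha$, $\alpha^\downarrow$ and $\alpha^0$ gives
\begin{align*}
(1+\eta)\,\Gamma_r(\alpha)\ge\Gamma^\uparrow(\alpha)\ge\Gamma^\uparrow(\alpha^\downarrow)&\ge(1-\eta)\,\Gamma^\downarrow(\alpha^\downarrow)\\
&\ge(1-\eta)\,\Gamma^\downarrow(\alpha^0)\ge(1-\eta)^2\,\Gamma_{r^0}(\alpha^0).
\end{align*}
By \eqref{eq:val} and \eqref{eq:comp}, we have $\Val^*\le(1-\pup)\Gamma_{r^0}(\alpha^0)$ and $\Val(\alpha)\ge(1-\pup)(1-\eta)\Gamma_r(\alpha)$. The share is therefore at least $(1-\eta)^3/(1+\eta)\ge(1-\eta)^4\ge1-4\eta$.
\end{proof}

\subsection{Calculations for Example \ref{Ex}}
Here $\rdown_w=0$ and $\rup_w\ge\delta^{-2}$. Let $\lambda$ be the uniform distribution on the ball, $\E$ its expectation, $\varrho=|t|$ and $V=\E\varrho^2=L/(L+2)$. Let $N$ be the symmetric matrix with ones next to the diagonal and zeros elsewhere. Then $f=1+\delta f_1+\delta^2\,t\cdot Nt$, where $f_1=\chi_1t_1+\chi_2t_L$ is odd.

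Even polynomials are dense in $C[0,1]$, so the three moments $\E[\chi\varrho^2]$, $\E[\chi\varrho]$ and $\E[\chi\varrho(\varrho^2-V)]$ can be prescribed freely. We let them be $(0,k_1,0)$ for $\chi_1$ and $(0,0,k_2)$ for $\chi_2$, with $k_1,k_2$ chosen below. For small $\delta$, the measure $f\lambda$ is a prior with mean zero and variance $V$. Below, $c_1,\dots,c_4$ are positive constants that depend only on $L$, and all error terms are uniform.

Suppose there is a non-babbling equilibrium. After relabeling, word $1$ is sent on $C=\{u\cdot t>h\}$ with $|u|=1$ and $0\le h<1$. Write $M,S$ for its moments. Those of word $2$ are $-M,-S$. By \eqref{eq:med}, the actions are positive multiples of $M$ and $-M$. Hence $M=|M|u$ and $2h=|\alpha_1|-|\alpha_2|$.

\emph{The threshold.} Under $\lambda$, the variable $\xi=u\cdot t$ has a density proportional to $(1-\xi^2)^{(L-1)/2}$, and $\E[\varrho^2-V\mid\xi]=\frac2{L+1}(\xi^2-\frac1{L+2})$. Moreover,
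\begin{align*}
\int_h^1\xi\,(1-\xi^2)^{\frac{L-1}2}\dd\xi&=\frac{(1-h^2)^{\frac{L+1}2}}{L+1},\\
\int_h^1\Bigl(\xi^2-\frac1{L+2}\Bigr)(1-\xi^2)^{\frac{L-1}2}\dd\xi&=\frac{h\,(1-h^2)^{\frac{L+1}2}}{L+2}.
\end{align*}
So the moments $S^0,M^0$ of $C$ under $\lambda$ satisfy $S^0/(2|M^0|)=h/(L+2)$. They differ from $S,M$ by $O(\delta\lambda(C))$, and $|M^0|\ge c_1\lambda(C)$. Now \eqref{eq:med} gives
\[
2h\le|\alpha_1|\le\frac{|S|}{2|M|}+\delta^2=\frac h{L+2}+O(\delta).
\]
Thus $h$ and $S$ are $O(\delta)$, while $|M|$ is bounded away from zero. For both words, the first entry in \eqref{eq:med} is $O(\delta^2)$ and the last entry is the largest. It follows that $2h=S/(2|M|)+O(\delta^2)$. In polar coordinates,
\[
S=S^0+\delta\int_{u\cdot t>0}(\varrho^2-V)f_1\dd\lambda+O(\delta^2)=S^0+\delta c_2k_2u_L+O(\delta^2).
\]
For a suitable $k_2>0$, we conclude that
\begin{equation}\label{eq:exh}
h=\delta u_L+O(\delta^2).
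\end{equation}

\emph{The direction.} Let $v$ be a unit vector orthogonal to $u$, so that $v\cdot M=0$. The constant term of $f$ contributes nothing to $v\cdot M$. The function $(v\cdot t)f_1$ is even and has mean zero, so its integral over $\{u\cdot t>0\}$ vanishes. Its integral over the slab $\{0<u\cdot t<h\}$ is $c_3k_1v_1h+O(h^2)$, by polar coordinates in $u^\perp$. By symmetry, the integral of $(v\cdot t)(t\cdot Nt)$ over $\{u\cdot t>0\}$ is $c_4\,v\cdot Nu$. With \eqref{eq:exh} and $K=c_3k_1/c_4$ we obtain
\[
v\cdot\bigl(N-Ke_1e_L^\top\bigr)u=O(\delta)\qquad\text{for all unit vectors }v\perp u,
\]
where $e_i$ are the coordinate vectors. If non-babbling equilibria existed for arbitrarily small $\delta$, a limit point of the vectors $u$ would be a real eigenvector of $N-Ke_1e_L^\top$. Expanding along the corner entry, the characteristic polynomial of this matrix is $\det(\theta\,\mathrm{Id}-N)+K$. As $L$ is even, it has no real root $\theta$ once $k_1$ is large. This is a contradiction. \qed

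\end{document}
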